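\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Cube-Root Limit on Min-Plus Energy Discharging Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic calculus for renewable energy ties discharging to charging through a $(\min,+)$ convolution with a discharging curve. We determine how efficient this coupling can be. We consider one always-backlogged node with a large battery of capacity $B$, a smooth and strictly convex power-rate function, and bounded i.i.d.\ energy arrivals. If the mean arrival rate is only known to lie in an interval, the best fixed curve has a worst-case loss of service rate of order $B^{-2/3}$, while an unrestricted policy achieves $B^{-2}$. The lower bound covers curves of every shape, and an explicit curve asymptotically meets it within a factor of $9/4$. If the discharge may deviate from the convolution by $w\le B$ on average, the optimal loss has order $(B^{1/3}+w)^{-2}$. If the arrival distribution is known and the curve is followed exactly, the optimal loss has order $(\ln B)/B^2$.
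\end{abstract}

\begin{IEEEkeywords}
Stochastic Network Calculus, Energy Harvesting, Lower Bounds, Cube-Root Asymptotics
\end{IEEEkeywords}

\section{Introduction}

A node that lives on harvested energy uses its battery to turn an irregular supply into a steady expenditure. Steadiness matters because power is a convex function of the service rate, so fluctuating power buys less service than constant power with the same mean. With a finite battery some fluctuation must be passed on, or some energy must be wasted. The speed at which this loss falls with the capacity $B$ decides how large a battery the node needs.

Wu, Jiang and Marinakis~\cite{Wu} proposed a calculus for such nodes. They describe an uncertain source by a lower and an upper charging curve, and they link energy to service by a power-rate function. The distinctive part of their calculus is its discharging model: the discharged energy $C^*$ is governed by the convolution $C\otimes\beta$ of the charged energy $C$ with a curve $\beta$, up to a stochastic error. They suggest choosing $\beta$ as an energy budget that keeps the battery level in a safe range. This leaves open how much service the best such budget delivers.

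Two features make the question difficult. First, $\beta$ is an arbitrary function, which may be redesigned for each $B$. Second, energy that does not enter the battery is missing from $C$, so waste feeds back into all later budgets. The known limits for arbitrary policies have order $B^{-2}$~\cite{Tse,Berry} and do not detect any cost of the convolution. For a single node with bounded i.i.d.\ arrivals and large $B$, we obtain the following results.

\begin{itemize}
\item If one curve must serve an interval of mean arrival rates, its worst-case loss is $\Omega(B^{-2/3})$, with an explicit constant (Theorem~\ref{thm:lower}). A loss of $\varepsilon$ therefore needs a battery of order at least $\varepsilon^{-3/2}$, where an unrestricted policy needs order $\varepsilon^{-1/2}$.
\item We construct a curve whose loss is asymptotically at most $9/4$ times this lower bound (Theorem~\ref{thm:upper}).
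\item In the same setting, a mean deviation $w\le B$ from the convolution changes the optimal loss to $\Theta((B^{1/3}+w)^{-2})$ (Theorem~\ref{thm:law}). In this sense a curve makes a battery of size $B$ worth one of size $B^{1/3}$.
\item If the arrival distribution is known, the best exactly followed curve loses $\Theta((\ln B)/B^2)$ (Theorem~\ref{thm:known}). Even a perfectly tuned curve thus misses the order $B^{-2}$.
\end{itemize}

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:model} gives the model. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} gives the constructions. Section~\ref{sec:known} treats a known source. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions. Every lemma is proved in the Appendix.

\section{Basic Notations}\label{sec:notation}

Time is slotted. For a cumulative process $C$ we write $C(s,t)=C(t)-C(s)$ and
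\[
C\otimes\beta(t)=\min_{0\le u\le t}\{C(t-u)+\beta(u)\}.
\]
We use $x\wedge y$ and $x\vee y$ for the minimum and the maximum, and $[x]^+=x\vee0$. The long-run average of a random sequence is
\[
\av{a_t}=\limsup_{n\to\infty}\frac1n\sum_{t\le n}\Ex a_t ,
\]
where finitely many initial terms may be omitted. On non-negative sequences it is subadditive and invariant under time shifts. The letters $c$ and $K$ denote positive constants whose values may change. They may depend on the source family, the power-rate function and an auxiliary parameter $\eta$, but not on $B$, $w$ or the curve.

Let $W$ be a centered random walk whose steps lie in an interval of length $h$. For $x,\theta>0$, Hoeffding's inequalities~\cite{Hoeffding} read
\begin{align}
Prob\{\max_{0\le k\le n}W(k)\ge x\}&\le e^{-2x^2/(nh^2)},\label{eq:H1}\\
Prob\{W(k)\ge\theta k\text{ for some }k\ge n\}&\le e^{-2n\theta^2/h^2}.\label{eq:H2}
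\end{align}
Both follow from the maximal inequality for the supermartingale $\exp(\zeta W(k)-k\zeta^2h^2/8)$.

Let $\mathcal W$ be a two-sided standard Brownian motion. Let $M$ be the maximum of $\mathcal W(z)-z^2$ over $z\in\mathbb R$, and let $V$ be its almost surely unique location. The law of $V$ is Chernoff's distribution. It is known that $\Ex M=3\Ex V^2$ (\cite{Groeneboom}; see also \cite[Eq.~(1.7)]{Janson}) and that $\Ex V^2\approx0.2636$~\cite{GW}. We put
\begin{equation}
\chi=2^{1/3}\,\Ex V^2=\tfrac13\,2^{1/3}\,\Ex M\approx0.332.\label{eq:chi}
\end{equation}

\section{Energy Model and Rate Loss}\label{sec:model}

\subsection{Charging and Discharging Models}

\begin{definition}\textbf{The source family:}
Fix $0<\rho_1\le\rho_2<h$. For each $\rho\in[\rho_1,\rho_2]$, let $Q_\rho$ be a distribution on $[0,h]$ with mean $\rho$ and variance $\sigma^2(\rho)$, where $\sigma$ is positive and continuous. Under source $\rho$, the amounts $H_t$ harvested in the slots are i.i.d.\ with law $Q_\rho$.
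\end{definition}

The node starts empty and operates in slots $t\ge1$, although it is convenient to define $H_t$ for all integers $t$. In slot $t$, a \emph{policy} wastes an amount $\lambda_t\in[0,H_t]$ and spends an amount $p_t\ge0$. It may use $H_1,\dots,H_t$ and independent randomization, but it is not told $\rho$. Let $X(t)$, $L(t)$ and $C^*(t)$ be the sums of $H_j$, $\lambda_j$ and $p_j$ over $1\le j\le t$. The charged energy is $C=X-L$, and the remaining energy must satisfy
\[
0\le E(t)=C(t)-C^*(t)\le B .
\]

\begin{definition}\textbf{Following a curve:}\label{def:follow}
A \emph{curve} is any function $\beta:\{0,1,\dots\}\to[0,\infty]$ with $\beta(0)=0$. Put
\[
Z=C\otimes\beta,\qquad e_t=|C^*(t)-Z(t)| .
\]
A policy \emph{follows $\beta$ with tolerance $w$} if $\av{e_t}\le w$ under every source of the family.
\end{definition}

\begin{remark}
The condition $\beta(0)=0$ ensures $Z\le C$. We require neither monotonicity nor convexity. In the discharging model of~\cite{Wu}, suppose that $\beta$ is the budget, so that $C^*\le C\otimes\beta$, and that $Prob\{C\otimes\beta(t)-C^*(t)>x\}\le g(x)$. The policy then follows $\beta$ with tolerance $\int_0^\infty g(x)\,dx$. A loose enough description fits any policy. Indeed, the curve $\delta_0$ with $\delta_0(u)=\infty$ for $u\ge1$ has $C\otimes\delta_0=C$, so every policy follows it with tolerance $B$. The parameter $w$ measures how much the curve actually prescribes.
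\end{remark}

\subsection{Rate Loss}

The node always has data. Spending $p$ in a slot yields the service $r(p)$, where $r=\mathcal P^{-1}$ is the inverse of the power-rate function. We assume that $r$ is continuous and increasing on $[0,\infty)$, and twice continuously differentiable with $r''<0$ on $(0,\infty)$. By concavity, no policy serves at a long-run rate above $r(\rho)$.

\begin{definition}\textbf{The rate loss:}
The loss of a policy under source $\rho$ is $\Delta_\rho=\av{r(\rho)-r(p_t)}$. We denote by $\Delta^*(B,w)$ the infimum of $\sup_\rho\Delta_\rho$ over all curves and all policies that follow them with tolerance $w$.
\end{definition}

Let $D_\rho(p)=r(\rho)+r'(\rho)(p-\rho)-r(p)$. This function is convex, vanishes at $\rho$, and satisfies
\begin{equation}
D_\rho(p)\ge c\,\big((p-\rho)^2\wedge|p-\rho|\big)\quad(p\ge0),\qquad
D_\rho(p)\le K(p-\rho)^2\quad(0\le p\le2h).\label{eq:D}
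\end{equation}
Since $C^*=X-L-E$ and $E$ is bounded,
\begin{equation}
\Delta_\rho=\av{D_\rho(p_t)+r'(\rho)\lambda_t}.\label{eq:split}
\end{equation}
With Jensen's inequality, this gives
\begin{equation}
\av{\lambda_t}\le K\Delta_\rho,\qquad \av{|p_t-\rho|}\le K\big(\sqrt{\Delta_\rho}+\Delta_\rho\big).\label{eq:small}
\end{equation}

The constants in our bounds involve $q(x)=\sigma^2(x)|r''(x)|^{3/2}$. We extend $q$ continuously from $[\rho_1,\rho_2]$ to $\mathbb R$, making it constant on each side, and define
\[
\Phi_a(x)=\int_a^x(x-z)q(z)\,dz,\qquad \Lambda=\Phi_{\rho_1}(\rho_2).
\]
Thus $\Phi_a''=q$, and on $[\rho_1,\rho_2]$ we have
\begin{equation}
|r''|\,\sigma^{4/3}q^{-2/3}=1.\label{eq:q}
\end{equation}

\section{A Lower Bound for Every Discharging Curve}\label{sec:lower}

In this section and the next, $\rho_1<\rho_2$. This is the situation of a source whose lower and upper charging curves have different slopes. \emph{How steady can the output of a single curve be over the whole range of sources?}

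The battery forces the slope of $\beta$ to rise through $[\rho_1,\rho_2]$ within $O(B)$ slots, in an averaged sense. At some lag $u_0$ the curve must therefore bend at least as sharply as a parabola of curvature about $1/B$. For the source whose mean is the slope at that lag, we show that the output copies the input, delayed by $u_0$, to within about $B^{1/3}$. Two lemmas make this precise. The first is a standard cube-root limit of the kind studied in~\cite{KP}.

\begin{lemma}\label{lem:cube}
Let $T\to\infty$ and $\rho\to\bar\rho$ along a sequence, and write $\sigma=\sigma(\bar\rho)$. Let $W$ be a two-sided random walk with $W(0)=0$ and steps distributed as $H-\rho$ under $Q_\rho$. Assume that the functions $\psi=\psi_T:\mathbb Z\to[0,\infty]$ satisfy $\psi(0)=0$,
\begin{equation}
\psi(v)\ge c\,\big((v^2/T)\wedge|v|\big)\label{eq:growth}
\end{equation}
for $|v|\ge2$, and, for some $\kappa>0$,
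\begin{equation}
T^{-1/3}\psi(\lfloor zT^{2/3}\rfloor)\to z^2/(2\kappa)\quad\text{locally uniformly in }z.\label{eq:local}
\end{equation}
Let $M_T$ be the maximum of $W-\psi$, attained at $v_T$. Then, in distribution,
\[
T^{-1/3}M_T\to\sigma^{4/3}(2\kappa)^{1/3}M,\qquad T^{-2/3}v_T\to(2\kappa\sigma)^{2/3}V,
\]
and every absolute moment of the left-hand sides stays bounded.
\end{lemma}

\begin{lemma}\label{lem:contact}
Fix $0<\eta<(\rho_2-\rho_1)/2$ and put $T=(B+w+1)/\Phi_{\rho_1}(\rho_2-2\eta)$. Assume that a curve satisfies
\begin{equation}
\beta(u)\ge(\rho_2-\eta)u-B-w\quad\text{for all }u\ge0.\label{eq:line}
\end{equation}
Then there are an integer $u_0\ge0$ with $\beta(u_0)<\infty$, a rate $\rho\in[\rho_1,\rho_2]$, and a function $\psi$ with $\psi(0)=0$ that satisfies~(\ref{eq:growth}) for all $v$, such that
\begin{equation}
\beta(u_0+v)\ge\beta(u_0)+\rho v+\psi(v)\quad\text{for all }v\ge-u_0.\label{eq:contact}
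\end{equation}
Along any sequence of such instances with $T\to\infty$ and $\rho\to\bar\rho$, condition~(\ref{eq:local}) holds with $\kappa=q(\bar\rho)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Assume that $\rho_1<\rho_2$.
\begin{itemize}
\item[(a)] For all large $B$ and all $0\le w\le B$, we have $\Delta^*(B,w)\ge c\,(B^{1/3}+w)^{-2}$.
\item[(b)] $\displaystyle\liminf_{B\to\infty}\,(B/\Lambda)^{2/3}\Delta^*(B,0)\ge\tfrac49\chi$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
If either claim fails, it fails along a sequence of capacities $B\to\infty$, tolerances, curves and policies for which $\Delta=\sup_\rho\Delta_\rho=O(B^{-2/3})$. We consider such a sequence and pass to subsequences freely. Fix $0<\eta<1\wedge\frac{\rho_2-\rho_1}{2}$.

\emph{Step 1: choice of the source.} For $t\ge u$,
\[
X(t-u,t)-L(t-u,t)-\beta(u)\le C(t)-Z(t)\le B+e_t .
\]
Averaging under source $\rho_2$ and using~(\ref{eq:small}) gives $\beta(u)\ge(\rho_2-K\Delta)u-B-w$. So~(\ref{eq:line}) holds for large $B$. Take $T,u_0,\rho,\psi$ from Lemma~\ref{lem:contact}, and note that $cB\le T\le KB$. We may assume $\rho\to\bar\rho$. From now on we work under source $\rho$, and $\sigma,q,r''$ are evaluated at $\bar\rho$.

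\emph{Step 2: the output copies the input.} Define
\[
\Gamma(s)=C(s)+\beta(u_0)-Z(s+u_0)
=\max_{-u_0\le v\le s}\{C(s)-C(s-v)-\beta(u_0+v)+\beta(u_0)\}\ge0 .
\]
Call $s$ \emph{bad} if $L(s,s+k)>k/\sqrt T$ for some $1\le k\le u_0$, and \emph{good} otherwise. To count the bad times, scan $s=0,\dots,n$. At each bad $s$ that is not yet covered, take such a $k$ and cover $s,\dots,s+k-1$. The intervals $(s,s+k]$ obtained in this way are disjoint, so at most $\sqrt T\,L(n+u_0)$ of the scanned times are bad. Hence
\begin{equation}
\av{\mathbf 1\{s\text{ bad}\}}\le K\sqrt T\,\Delta\to0.\label{eq:bad}
\end{equation}

Let $W_s$ be the two-sided walk with $W_s(0)=0$ and $W_s(v)-W_s(v-1)=H_{s-v+1}-\rho$. For $v\le s$,
\begin{equation}
W_s(v)=C(s)-C(s-v)-\rho v+L(s)-L(s-v).\label{eq:W}
\end{equation}
If $s$ is good and $-u_0\le v\le s$, it follows that $C(s)-C(s-v)-\rho v\le W_s(v)+|v|/\sqrt T$. By~(\ref{eq:growth}), $|v|/\sqrt T\le\eta\psi(v)+K$ for large $T$. Together with~(\ref{eq:contact}), this shows that for good $s$,
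\begin{equation}
\Gamma(s)\le G_s+K,\qquad G_s=\max_{v\in\mathbb Z}\{W_s(v)-(1-\eta)\psi(v)\}\ge0.\label{eq:gap}
\end{equation}
The law of $G_s$ does not depend on $s$. Lemma~\ref{lem:cube} gives
\begin{equation}
T^{-1/3}\Ex G_s\to(1-\eta)^{-1/3}\mu,\qquad\text{where }\mu=\sigma^{4/3}(2q)^{1/3}\Ex M.\label{eq:EG}
\end{equation}

Put $Y(s)=C^*(s+u_0)-\rho s$, whose increments are $y_s=p_{s+u_0}-\rho$. Substituting the definition of $\Gamma$ in~(\ref{eq:W}), we obtain
\begin{equation}
W_s(v)=Y(s)-Y(s-v)+L(s)-L(s-v)+\Gamma(s)-\Gamma(s-v)+\epsilon_{s,v},\label{eq:key}
\end{equation}
where $|\epsilon_{s,v}|\le e_{s+u_0}+e_{s-v+u_0}$.

\emph{Step 3: proof of (a).} Let $n\ge1$. The second and fourth moments of the walk give $\Ex|W_s(n)|\ge c\sqrt n$. By the Cauchy--Schwarz inequality and~(\ref{eq:bad}), the event that $s$ or $s-n$ is bad contributes $o(1)\sqrt n$ to $\av{|W_s(n)|}$, uniformly in $n$. Outside this event we apply~(\ref{eq:key}) with $v=n$, followed by~(\ref{eq:gap}) and~(\ref{eq:EG}). The result is
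\[
c\sqrt n\le n\av{|p_t-\rho|}+n\av{\lambda_t}+K(B^{1/3}+w).
\]
Choose the least $n$ for which the last term is at most half of the left-hand side. Then~(\ref{eq:small}) yields $\Delta\ge c/n\ge c\,(B^{1/3}+w)^{-2}$.

\emph{Step 4: proof of (b).} Now $w=0$. We test~(\ref{eq:key}) against a wider parabola. Put $\tau=\frac{27}{8}Tq$, $N=\lfloor T^{5/6}\rfloor$ and
\[
R_s=\max_{|v|\le N}\Big\{W_s(v)-\frac{v^2}{2\tau}\Big\},\qquad
S_s=\max_{|v|\le N}\Big\{Y(s)-Y(s-v)-\frac{v^2}{2\tau}\Big\}.
\]
By Lemma~\ref{lem:cube}, $T^{-1/3}\Ex R_s\to\frac32\mu$ and $\Ex R_s^2=O(T^{2/3})$. The bad times therefore contribute $o(T^{1/3})$ to $\av{R_s}$. For good $s\ge N$, we use~(\ref{eq:key}), (\ref{eq:gap}) and $\Gamma(s-v)\ge0$ to get
\[
R_s\le S_s+L(s-N,s)+G_s+K+2\sum_{|v|\le N}e_{s-v+u_0}.
\]
The sum has average $0$, and $\av{L(s-N,s)}\le KN\Delta=o(T^{1/3})$. Hence
\begin{equation}
\av{S_s}\ge\big(\tfrac32-(1-\eta)^{-1/3}-o(1)\big)\mu T^{1/3}.\label{eq:Slow}
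\end{equation}

It remains to bound $\av{S_s}$ by the loss. Let $\gamma_j=(j-\frac12)/\tau$, so that $\gamma_1+\dots+\gamma_k=k^2/(2\tau)$. Then
\[
S_s\le\sum_{j=1}^N[y_{s-j+1}-\gamma_j]^++\sum_{j=1}^N[-y_{s+j}-\gamma_j]^+ .
\]
When we sum over $s$, each increment $y$ contributes at most
\[
\sum_{j=1}^N[|y|-\gamma_j]^+=\max_{0\le k\le N}\Big\{k|y|-\frac{k^2}{2\tau}\Big\}
\le\frac{\tau y^2}{2}\wedge N|y|\le(1+o(1))\frac{\tau}{|r''|}D_\rho(\rho+y).
\]
The last inequality is uniform in $y\ge-\rho$. For $|y|\le T^{-1/12}$ it is Taylor's formula. For larger $|y|$, convexity and~(\ref{eq:D}) give $\tau D_\rho(\rho+y)\ge cT^{11/12}|y|$, and $N=o(T^{11/12})$. By~(\ref{eq:split}), we conclude that $\av{S_s}\le(1+o(1))\tau\Delta/|r''|$.

Comparing this with~(\ref{eq:Slow}) and using~(\ref{eq:q}), we find
\[
\liminf T^{2/3}\Delta\ge\tfrac{8}{27}\big(\tfrac32-(1-\eta)^{-1/3}\big)\,2^{1/3}\Ex M .
\]
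As $\eta\to0$, the limit of $T/B$ tends to $1/\Lambda$, and the right-hand side tends to $\frac49\chi$ by~(\ref{eq:chi}).
\end{IEEEproof}

\begin{remark}
The proof only uses that the \emph{curve} is common to all sources. The bound still holds if the policy is told $\rho$ and wastes energy deliberately in order to smooth $C$.
\end{remark}

\section{Curves and Policies That Attain the Order}\label{sec:upper}

\subsection{An Explicit Curve}

The next lemma bounds the loss of a curve through the lag at which the convolution is attained. It also accounts for overflow.

\begin{lemma}\label{lem:exact}
Assume that a curve $\beta$ is finite exactly on $\{0,\dots,U\}$, with slopes $d_u=\beta(u)-\beta(u-1)\in[0,h]$ for $1\le u\le U$. Put $d_0=0$ and $d_{U+1}=h$. There is a policy with $C^*=C\otimes\beta$ such that, for every $\rho$,
\begin{equation}
\Delta_\rho\le\Ex\big[D_\rho(d_{u^*}\wedge\rho)+D_\rho(d_{u^*+1}\vee\rho)\big]+K(U+1)^2\pi_\rho .\label{eq:exact}
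\end{equation}
Here $u^*$ is the smallest maximizer of $X(u)-\beta(u)$, and $\pi_\rho=\max_{u\le U}Prob\{X(u)>B+\beta(u)\}$. This also holds when $\rho_1=\rho_2$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Assume that $\rho_1<\rho_2$. Then $\displaystyle\limsup_{B\to\infty}\,(B/\Lambda)^{2/3}\Delta^*(B,0)\le\chi$.
\end{theorem}

\begin{IEEEproof}
Fix $0<\eta<\rho_1\wedge(h-\rho_2)$. Write $\Phi=\Phi_{\rho_1-\eta}$, and put $T=B/\Phi(\rho_2+\eta)$ and $U=\lfloor T\Phi'(\rho_2+\eta)\rfloor$. Our curve is
\begin{equation}
\beta(u)=\max_{x\in\mathbb R}\{xu-T\Phi(x)\}\quad(0\le u\le U),\qquad\beta(u)=\infty\quad(u>U).\label{eq:curve}
\end{equation}
As a function of real $u\in[0,U]$, it satisfies $\beta(0)=0$, $\rho_1-\eta\le\beta'\le\rho_2+\eta$ and $\beta''=1/(Tq(\beta'))$. So Lemma~\ref{lem:exact} applies.

Taking $x=\rho_2+\eta$ shows that $B+\beta(u)\ge(\rho_2+\eta)u$. Moreover, $X(u)>B$ requires $u>B/h$. By~(\ref{eq:H1}), $\pi_\rho\le e^{-2\eta^2B/h^3}$, so the last term of~(\ref{eq:exact}) is exponentially small.

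Consider any sequence $B\to\infty$ with rates $\rho\to\bar\rho$, and evaluate $\sigma,q,r''$ at $\bar\rho$. Let the integer $u_0$ minimize $\beta(u)-\rho u$. It lies within $1$ of $T\Phi'(\rho)$, hence at distance at least $cT$ from both $0$ and $U$. Put $\psi(v)=\beta(u_0+v)-\beta(u_0)-\rho v$, with $\psi(v)=\infty$ for $v<-u_0$. By the formula for $\beta''$, Lemma~\ref{lem:cube} applies with $\kappa=q$, with the walk $X(u_0+v)-X(u_0)-\rho v$, and with $v_T=u^*-u_0$.

Let $d$ be either $d_{u^*}$ or $d_{u^*+1}$. Then $|d-\rho|\le K(|v_T|+1)/T$. This includes the cases $u^*\in\{0,U\}$, in which $|v_T|\ge cT$. On any range $|v_T|=O(T^{2/3})$, we have more precisely $d-\rho=v_T/(Tq)+o(T^{-1/3})$. Thus $T^{1/3}(d-\rho)$ has bounded moments and converges in distribution to $q^{-1}(2q\sigma)^{2/3}V$. By~(\ref{eq:D}) and Taylor's formula, $T^{2/3}$ times the expectation in~(\ref{eq:exact}) converges to
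\[
\tfrac12|r''|\,q^{-2}(2q\sigma)^{4/3}\,\Ex V^2=\chi ,
\]
where we used~(\ref{eq:q}). Since $[\rho_1,\rho_2]$ is compact, $\limsup T^{2/3}\sup_\rho\Delta_\rho\le\chi$. Finally, $B/T\to\Lambda$ as $\eta\to0$.
\end{IEEEproof}

The curvature of~(\ref{eq:curve}) is chosen so that the limit above is the same for all sources. As an example, take $r(p)=\ln(1+p)$ and a constant variance $\sigma^2$. Then
\[
\Lambda=\frac{\sigma^2(\rho_2-\rho_1)^2}{2(1+\rho_1)^2(1+\rho_2)},
\]
and for large $B$ the optimal loss $\Delta^*(B,0)$ lies between $0.147(\Lambda/B)^{2/3}$ and $0.333(\Lambda/B)^{2/3}$.

\subsection{The Value of Deviating from the Curve}

Simple policies already beat every curve. Suppose that the node spends the fixed fraction $p_t=(h/B)E(t-1)$, in the manner of~\cite{Shaviv}. For $B\ge h$ the battery never overflows, and the limiting variance of $p_t$ is at most $\sigma^2(\rho)h/B$. The loss is therefore $O(1/B)$ for all sources at once. \emph{How large must the tolerance be before such gains become possible?}

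We use the following version of the known inverse-square law. Its feedback term grows near the ends of the battery, as in the pursuit strategy of~\cite{LS}.

\begin{lemma}\label{lem:feedback}
Let $\rho_1\le\rho_2$. For every large $w$ there is a policy that wastes no energy, keeps $0\le E(t)\le w$, and has $\Delta_\rho\le K/w^2$ for all $\rho$.
\end{lemma}

\begin{theorem}\label{thm:law}
Assume that $\rho_1<\rho_2$. For all large $B$ and all $0\le w\le B$,
\[
c\,(B^{1/3}+w)^{-2}\le\Delta^*(B,w)\le K\,(B^{1/3}+w)^{-2}.
\]
\end{theorem}

\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:lower}(a). For $w\le B^{1/3}$ the upper bound follows from Theorem~\ref{thm:upper}. For larger $w$, use the policy of Lemma~\ref{lem:feedback}, which follows $\delta_0$ with tolerance $w$.
\end{IEEEproof}

\begin{remark}
A bounding function with integral $O(B^{1/3})$ cannot improve the order of the loss. Beyond that scale, the optimal order is already reached with the trivial curve and a battery of size $w$. The case $w=B$ is the unrestricted optimum $\Theta(B^{-2})$.
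\end{remark}

\section{Further Improvement with a Known Source}\label{sec:known}

A curve does much better when it is tuned to one source. We show that a logarithmic penalty nevertheless remains. The reason is that the convolution fixes a ceiling on the discharge $u$ slots in advance. For large $u$, the energy arriving in the meantime would overflow too often.

\begin{theorem}\label{thm:known}
Assume that $\rho_1=\rho_2=\rho$. For all large $B$,
\[
c\,\frac{\ln B}{B^2}\le\Delta^*(B,0)\le K\,\frac{\ln B}{B^2}.
\]
\end{theorem}

\begin{IEEEproof}
\emph{Lower bound.} We may assume $\Delta_\rho\le(\ln B)/B^2$. Put $n=\lceil9B^2/(\sigma^2\ln B)\rceil$, so that $n\av{\lambda_t}\le K$ by~(\ref{eq:small}). Write $Z=Z_1\wedge Z_2$, where $Z_1$ uses the lags $u<n$ and $Z_2$ uses the lags $u\ge n$. The event
\[
\mathcal A_t=\{Z_2(t)\le C(t-n)+\rho n+B\}
\]
is determined by slot $t-n$, so it is independent of $X(t-n,t)$. On $\mathcal A_t$ we have
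\[
C(t)\le Z_2(t)+e_t+B\le C(t-n)+\rho n+2B+e_t .
\]
If in addition $X(t-n,t)\ge\rho n+3B$, then $L(t-n,t)+e_t\ge B$. Consequently,
\[
B\,\av{\mathbf 1_{\mathcal A_t}}\,Prob\{X(n)\ge\rho n+3B\}\le K .
\]
The moderate deviation theorem~\cite[Theorem~3.7.1]{DZ} gives $\ln Prob\{X(n)\ge\rho n+x\}\sim-x^2/(2\sigma^2n)$ when $x/\sqrt n\to\infty$ and $x/n\to0$. The probability above is thus $B^{-1/2+o(1)}$, and $\av{\mathbf 1_{\mathcal A_t}}\to0$.

By Chebyshev's inequality, $Prob\{X(t-n,t)>\rho n+B\}\to0$ as well. Outside these two events, $Z_2(t)>C(t)\ge Z_1(t)$. Hence $\av{\mathbf 1\{Z(t)\ne Z_1(t)\}}\to0$.

Let $F_t=\max_{0\le u<n}\{X(t-u,t)-\beta(u)\}$, which differs from $C(t)-Z_1(t)$ by at most $L(t-n,t)$. If $Z=Z_1$ at both $t$ and $t-2n$, then $C^*(t-2n,t)-2\rho n$ differs from
\[
\Xi_t=X(t-2n,t-n)+\big(X(t-n,t)-2\rho n-F_t+F_{t-2n}\big)
\]
by at most $2L(t-3n,t)+e_t+e_{t-2n}$. This error has average at most $K$. The two terms of $\Xi_t$ are independent. The central limit theorem for the first term therefore gives $Prob\{|\Xi_t|\le\sigma\sqrt n/2\}\le0.4$ for large $B$. By Markov's inequality for the error, the event $|C^*(t-2n,t)-2\rho n|\ge\sigma\sqrt n/4$ has average probability at least $1/2$. It follows that $2n\av{|p_t-\rho|}\ge\sigma\sqrt n/8$, and~(\ref{eq:small}) gives $\Delta_\rho\ge c/n$.

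\emph{Upper bound.} Put $T=B^2/(84h^2\ln B)$, $\theta_k=2^k/\sqrt T$ and $n_k=\lceil T2^{-3k/2}\rceil$. Let $m$ be the largest integer with $\theta_m\le\rho\wedge(h-\rho)$. Let $\beta$ start at $0$ and consist of linear pieces with the successive slopes
\[
\rho-\theta_m,\ \dots,\ \rho-\theta_0,\ \rho+\theta_0,\ \dots,\ \rho+\theta_m .
\]
The pieces with slopes $\rho\pm\theta_k$ have length $n_k$, and $\beta=\infty$ after the last piece. For large $B$ we have $n_k\le2T2^{-3k/2}$ for all $k\le m$. Hence $U\le7T$ and $\beta(u)\ge\rho u-7\sqrt T\ge\rho u-B/2$. By~(\ref{eq:H1}), $\pi_\rho\le e^{-B^2/(14Th^2)}=B^{-6}$, so the last term of~(\ref{eq:exact}) is $O(B^{-2})$.

Let the piece with slope $\rho+\theta_k$ start at lag $a$. If $d_{u^*+1}>\rho+\theta_k$, then $u^*-a\ge n_k$, and the maximality of $u^*$ gives $X(a,u^*)\ge(\rho+\theta_k)(u^*-a)$. By~(\ref{eq:H2}), this has probability at most $\exp(-2\cdot2^{k/2}/h^2)$. The same bound holds for $d_{u^*}<\rho-\theta_k$, by running the walk backwards from the right end of the piece with slope $\rho-\theta_k$. Since $\theta_m\ge c$, the values $d_0$ and $d_{U+1}$ lie within $K\theta_m$ of $\rho$. The expectation in~(\ref{eq:exact}) is therefore at most
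\[
\frac KT\Big(1+\sum_{k\ge0}4^k\exp(-2\cdot2^{k/2}/h^2)\Big)=O(1/T).
\]
\end{IEEEproof}

\section{Related Work}\label{sec:related}

Earlier work falls into three groups: calculus models of energy, limits for arbitrary policies, and the theory of cube-root asymptotics.

In the first group, Kansal \emph{et al.}~\cite{Kansal} describe harvesting by leaky buckets, and Zafer and Modiano~\cite{Zafer} optimize departure curves under a convex power-rate function. Wang \emph{et al.}~\cite{Wang} apply stochastic network calculus to supply and demand in a power grid. The closest work is that of Wu \emph{et al.}~\cite{Wu}, from which we take the coupling of $C^*$ with $C\otimes\beta$. They bound the remaining energy for given curves, whereas we optimize the service rate over all curves. We use none of their theorems. Lower bounds in stochastic network calculus have addressed other quantities, such as the growth of delay with path length~\cite{BLC}. We know of no earlier lower bound that separates discharging curves from general policies.

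In the second group, the inverse-square tradeoff between storage and a strictly convex cost goes back to Tse~\cite{Tse} and to Berry and Gallager~\cite{Berry}. Lifshits and Setterqvist~\cite{LS} study its Brownian form through taut strings and a causal pursuit strategy. We claim no novelty for this order, which appears in Lemma~\ref{lem:feedback} and at the end of Step~3. Srivastava and Koksal~\cite{SK} obtain a loss of order $(\ln B)^2/B^2$ with two power levels and a known mean, for a wider class of arrivals than ours. For bounded i.i.d.\ arrivals, Theorem~\ref{thm:known} places the best curve strictly between that scheme and the inverse-square law. Huang and Neely~\cite{HN} achieve a loss of $O(1/B)$ in networks without knowledge of the statistics, and Shaviv and \"Ozg\"ur~\cite{Shaviv} analyze fixed-fraction policies. Theorem~\ref{thm:lower} shows that no exactly followed curve reaches $O(1/B)$ over an interval of means.

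In the third group, the maximum of Brownian motion minus a parabola has been studied in depth~\cite{Groeneboom,Janson,GW}, and Kim and Pollard~\cite{KP} develop the general limit theory. Convolution with an exact parabola is the Hopf--Lax formula for Burgers' equation. For that one kernel, the exponent $2/3$ is the classical decay of kinetic energy from white-noise data~\cite{FM}. Our contribution is that no other curve compatible with the battery improves the exponent, or gains more than a factor of $9/4$ over~(\ref{eq:curve}). Touching a rough function by a smooth one, as in Lemma~\ref{lem:contact}, is a standard device from the theory of viscosity solutions. The count of bad times in Step~2 is the covering argument of the maximal ergodic theorem.

\section{Conclusion and Future Work}\label{sec:conclusion}

For one node with bounded i.i.d.\ energy arrivals, we have determined the order of the rate loss of the best $(\min,+)$ discharging curve. It is $B^{-2/3}$ when the mean ranges over an interval, and $(\ln B)/B^2$ when the source is known. In the first case, only deviations from the curve of larger order than $B^{1/3}$ can improve the order of the loss.

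We have not determined the leading constant in the first case. It lies between $\frac49\chi$ and $\chi$, and it is open whether the curves~(\ref{eq:curve}) are asymptotically optimal. Other open questions concern correlated arrivals and the transition between the two regimes when $\rho_2-\rho_1$ shrinks with $B$.

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:cube}}
\begin{IEEEproof}
A maximizer exists almost surely, by~(\ref{eq:growth}) and the strong law of large numbers. It satisfies $W(v_T)\ge\psi(v_T)$. For $n\ge T^{2/3}\ge2$, inequalities~(\ref{eq:growth}) and~(\ref{eq:H1}) give
\[
Prob\{n\le|v_T|\le2n\}\le2\exp\big(-c\,((n^3/T^2)\wedge n)\big)\le2\exp(-cnT^{-2/3}).
\]
Summing over $n=2^kxT^{2/3}$, $k\ge0$, we get $Prob\{|v_T|\ge xT^{2/3}\}\le Ke^{-cx}$ for $x\ge1$. If $M_T\ge xT^{1/3}$, then either $|v_T|\ge xT^{2/3}$, or $W$ reaches $xT^{1/3}$ on $|v|\le xT^{2/3}$. The second event has probability at most $2e^{-2x/h^2}$. Since $M_T\ge0$, both scaled variables have uniform exponential tails.

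The steps are uniformly bounded and their variance tends to $\sigma^2$. By Donsker's theorem for triangular arrays and~(\ref{eq:local}), the process $T^{-1/3}(W-\psi)(\lfloor zT^{2/3}\rfloor)$ converges in distribution, uniformly on compact sets, to $\sigma\mathcal W(z)-z^2/(2\kappa)$. Under such convergence, if the limit is continuous with a unique maximizer and the maximizers are tight, then the maximizers converge in distribution~\cite[Theorem~3.2.2]{VW}. Tightness also gives convergence of the maxima. The substitution $z=(2\kappa\sigma)^{2/3}x$ turns the limit, in law, into $\sigma^{4/3}(2\kappa)^{1/3}(\mathcal W(x)-x^2)$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:contact}}
\begin{IEEEproof}
Write $\Phi=\Phi_{\rho_1}$, and define for real $u$
\[
\phi(u)=\max_{x\le\rho_2-\eta}\{xu-T\Phi(x)\}.
\]
This function is convex, and $\phi'(u)$ is the maximizing $x$. We have $\phi(0)=0$ and $\phi'(0)=\rho_1$, and
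\begin{equation}
\phi''(u)=\frac{1}{Tq(\phi'(u))}\quad\text{for }u<T\Phi'(\rho_2-\eta).\label{eq:curv}
\end{equation}
If $u\ge T\Phi'(\rho_2-2\eta)$, the maximizer lies in $[\rho_2-2\eta,\rho_2-\eta]$. In that case~(\ref{eq:line}) gives
\[
\phi(u)\le(\rho_2-\eta)u-T\Phi(\rho_2-2\eta)=(\rho_2-\eta)u-B-w-1<\beta(u).
\]
Since $\beta-\phi$ vanishes at $0$, its minimum over the non-negative integers is finite and is attained at some $u_0<T\Phi'(\rho_2-2\eta)$. Put
\[
\rho=\phi'(u_0)\in[\rho_1,\rho_2-2\eta],\qquad\psi(v)=\phi(u_0+v)-\phi(u_0)-\rho v .
\]
The minimality of $u_0$ is exactly~(\ref{eq:contact}). Formula~(\ref{eq:curv}) holds on $(-\infty,u_0+cT]$, and $q$ lies between two positive constants. This gives $\psi(v)\ge cv^2/T$ for $v\le cT$, and convexity gives $\psi(v)\ge cv$ beyond that point. So~(\ref{eq:growth}) holds. Finally, $\phi'(u_0+v)\to\bar\rho$ uniformly on any range $|v|=O(T^{2/3})$. Hence~(\ref{eq:curv}) and the continuity of $q$ give~(\ref{eq:local}).
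\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:exact}}
\begin{IEEEproof}
Let $C$ be any charging process with increments in $[0,h]$, and let $u_t$ be the smallest lag that attains $Z(t)$. We claim that
\begin{equation}
d_{u_t}\le Z(t)-Z(t-1)\le d_{u_{t-1}+1}.\label{eq:slopes}
\end{equation}
If $u_t\ge1$, the left inequality follows by using the lag $u_t-1$ at time $t-1$. If $u_t=0$, then $Z(t)=C(t)\ge Z(t-1)$. If $u_{t-1}<U$, the right inequality follows by using the lag $u_{t-1}+1$ at time $t$. If $u_{t-1}=U$, the lag $U$ gives $Z(t)\le Z(t-1)+h$.

The policy sets $C^*=Z$, so $p_t\in[0,h]$ by~(\ref{eq:slopes}), and
\[
E(t)=\max_{0\le u\le t\wedge U}\{C(t-u,t)-\beta(u)\}\ge0 .
\]
It chooses the least $\lambda_t\in[0,H_t]$ for which $E(t)\le B$. This value exists, because $E(t)$ is continuous in $\lambda_t$, and $\lambda_t=H_t$ gives $E(t)\le E(t-1)$.

Energy is wasted in slot $t$ only if $X(t-u,t)>B+\beta(u)$ for some $1\le u\le t\wedge U$. This has probability at most $U\pi_\rho$. Let $t>U$. Except with probability $(U+1)U\pi_\rho$, nothing is wasted in the slots $t-U,\dots,t$. In that case $u_t$ and $u_{t-1}$ coincide with the lags computed from $X$ in place of $C$, and each of those lags has the law of $u^*$. Since $D_\rho$ decreases up to $\rho$ and increases afterwards, (\ref{eq:slopes}) gives
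\[
D_\rho(p_t)\le D_\rho(d_{u_t}\wedge\rho)+D_\rho(d_{u_{t-1}+1}\vee\rho).
\]
The lemma follows from~(\ref{eq:split}), because $D_\rho(p_t)$ and $\lambda_t$ are bounded.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:feedback}}
\begin{IEEEproof}
Put $k_0=4h\vee(13h^2/\rho_1)$, $b=w/2+k_0$ and $J(x)=-\ln(b^2-x^2)$. For $|x|<b$,
\[
J'=\frac1{b-x}-\frac1{b+x},\qquad
J''=\frac1{(b-x)^2}+\frac1{(b+x)^2}=(J')^2+\frac2{b^2-x^2}\le\frac32(J')^2+\frac2{b^2}.
\]
The inequality uses $(b^2-x^2)^{-1}-b^{-2}\le x^2/(b^2-x^2)^2=(J')^2/4$. On $I=[-w/2,w/2]$ we have $|J'|\le1/k_0$.

Let $x_t=E(t)-w/2$. Let $\hat\rho_t$ be the average of $H_1,\dots,H_{t-1}$ projected onto $[\rho_1,\rho_2]$, with $\hat\rho_1=\rho_1$. The target power is
\[
\tilde p_t=\hat\rho_t+13h^2J'(x_{t-1})\in[0,2h].
\]
The policy takes $x_t$ to be the projection of $x_{t-1}+H_t-\tilde p_t$ onto $I$, and it spends $p_t=H_t+x_{t-1}-x_t$. This amount lies between $H_t$ and $\tilde p_t$, hence in $[0,2h]$. Nothing is wasted.

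Since $|H_t-\tilde p_t|\le2h\le k_0/2$, the value of $J''$ changes by a factor of at most $4$ along the unprojected step. Projection does not increase $J$. With the derivatives evaluated at $x_{t-1}$, Taylor's formula gives
\[
J(x_t)-J(x_{t-1})\le J'\cdot(H_t-\tilde p_t)+8h^2J'' .
\]
Taking expectations, we obtain
\[
\Ex[J(x_t)-J(x_{t-1})]\le-h^2\,\Ex(J')^2+\frac{16h^2}{b^2}+\frac{\Ex|\hat\rho_t-\rho|}{k_0}.
\]
The function $J$ is bounded on $I$, and $\Ex(\hat\rho_t-\rho)^2\to0$. Summing over $t$ therefore gives $\av{J'(x_t)^2}\le16/b^2$.

The projection acts only if $|x_{t-1}|\ge w/2-2h$. In that case $|J'(x_{t-1})|\ge(k_0+2h)^{-1}-b^{-1}\ge c$ for large $w$. Hence in all cases $|p_t-\rho|\le|\hat\rho_t-\rho|+K|J'(x_{t-1})|$. By~(\ref{eq:D}) and~(\ref{eq:split}), $\Delta_\rho\le K/w^2$.
\end{IEEEproof}

\end{document}
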